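\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inter}{int}

\begin{document}
\title{Dimension-free linear convergence of a Frank--Wolfe algorithm\\ on non-compact sets of bounded elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study convex minimization over a closed convex set contained in its own asymptotic cone, which is assumed to be pointed and solid. Two conditions define the class of problems. The first is that the gradient of the objective maps the interior of this cone into the interior of the dual cone and is $L$-Lipschitz in Thompson's metric. The second bounds by $s$ the elasticity of substitution of the linear minimization oracle. It holds with $s=1$ for $\{x_1\cdots x_n\ge1\}$, for $\{\det X\ge1\}$, and for their analogues defined by hyperbolic polynomials. For $L,s\ge1$, we prove that a Frank--Wolfe algorithm with averaged gradients converges globally and linearly, with ratio $\exp(-1/(22Ls^2))$, using one gradient and one oracle call per iteration. The ratio depends on nothing else, and strong convexity is not assumed. If a solution exists, the ratio improves to $1-1/(5\sqrt{Ls})$ after a first phase whose length is logarithmic in two auxiliary parameters. When $s=1$ and these parameters are at most $L$, relative accuracy $\varepsilon\le1/10$ costs $O(L\log L+\sqrt L\log(1/\varepsilon))$ iterations for large $L$. On the same class, we prove that every deterministic first-order method needs $\Omega(L/\log L+\sqrt L\log(1/\varepsilon))$ gradients in the worst case.
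\end{abstract}

\section{Introduction}

The {\it Frank--Wolfe algorithm} \cite{FW} minimizes a smooth function over a convex set by solving a sequence of linear problems over that set. On compact sets, its theory has two basic results. The error for a convex objective is $O(1/k)$, and this cannot be improved independently of the dimension \cite{Jaggi,Lan}. If the set is strongly convex and the gradient does not vanish on it, the convergence is linear \cite{LP,DR,Dunn,KLLS}.

Ferreira and Sosa \cite{FS} carried the first result over to a non-compact set $C$, assuming that the gradient lies in the interior of the dual of the asymptotic cone $C_\infty$. Their $O(1/k)$ bound assumes that the iterates converge, and its constant depends on the trajectory. Other work treats multiobjective problems \cite{CZTY}, the semidefinite cone \cite{AMS}, compact restrictions of the feasible set \cite{DLU}, and sums of a subspace and a bounded set \cite{WLM}. The last paper also obtains a linear rate for polyhedra and strongly convex objectives.

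The second result is harder to carry over. The sets $\{x_1\cdots x_n\ge1\}$ and $\{\det X\ge1\}$ of \cite{FS} are curved, but their curvature vanishes at infinity, and the oracle may return points arbitrarily far from the iterate. Local arguments such as those in \cite{Dunn,Pok} give an eventual linear rate, but both the ratio and the waiting time depend on the conditioning of the instance.

Our aim is to give a global theory of linear convergence for such sets and to determine its limits. The condition of Ferreira and Sosa places the gradients in the interior of a cone, where Thompson's metric \cite{Tho} is defined. We therefore measure smoothness in that metric. Suppose that $C\subset C_\infty$, that $C_\infty$ is pointed and solid, that $f$ is convex with an $L$-Lipschitz gradient in Thompson's metric, and that the oracle has elasticity at most $s$, where $L,s\ge1$. The last two requirements are conditions {\bf (L)} and {\bf (S)} of Section~\ref{sec:alg}. We prove the following results.
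\begin{itemize}
\item A Frank--Wolfe algorithm started from a suitably scaled cost vector $g^0$ satisfies
$$f(x^k)-f(z)\le 6L\,\ip{g^0}{z}\,e^{-k/(22Ls^2)}$$
for all $k$ and all $z\in C\cap\inter C_\infty$ (Theorem~\ref{th:main}).
\item If a solution exists, relative accuracy $\varepsilon$ is reached in $O(Ls^2\log(2\chi\nu Ls)+\sqrt{Ls}\log(1/\varepsilon))$ iterations. Here $\chi$ measures the size of $g^0$, and $\nu$ measures the asymmetry of the cone at the solution (Theorem~\ref{th:acc}).
\item For $s=1$, $\chi,\nu\le L$, large $L$ and $\varepsilon\le1/10$, this is optimal among deterministic first-order methods, up to a factor $\log^2L$ in the first term and a constant in the second. The lower bound holds even if $C$ is known explicitly (Theorem~\ref{th:low}).
\end{itemize}
For example, on the two sets above, every convex quadratic whose gradient maps $\inter C_\infty$ into the interior of the dual cone is minimized at a linear rate whose ratio is an absolute constant. The lower bound shows a difference from Euclidean smooth optimization: acceleration is possible, but only after about $L$ iterations.

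The closest global results that we know come from two sources. Nonlinear Perron--Frobenius theory \cite{LN} gives linear convergence of the unit-step iteration when the composition of the oracle and the gradient is a contraction. Our conditions allow this composition to have an arbitrarily large Lipschitz constant. The second source is the computation of Lewis weights, which amounts to minimizing $\sum_i(a_i^TXa_i)^d$ subject to $\det X\ge1$. For this objective, contraction holds when $d<2$ \cite{CP}. For larger $d$, linear rates with cubic, quadratic and linear dependence on $d$ were proved in \cite{FLPS}, \cite{GSZ} and \cite{Pad}, respectively. Our results hold on arbitrary pointed solid cones, with both $f$ and $C$ given by oracles.

The iteration that we use is Lan's primal--dual averaging conditional gradient method \cite{Lan}, and its analysis uses Nesterov's estimate functions \cite{Nes}. See \cite{ALLW} for related accelerated methods on compact curved sets. The new ingredients are a choice of weights that controls the unbounded answers of the oracle (Lemma~\ref{le:inv}) and a curvature inequality for non-compact sets (Lemma~\ref{le:key}). One of our three invariants plays the same role as the ratio bound in \cite{GSZ}. The lower bounds adapt the locally smoothed maximum of Guzm\'an and Nemirovski \cite{GN} and the chain function of \cite{Nes}. As a smooth maximum we use an Orlicz gauge, as in \cite{KMS}.

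Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:alg} states the conditions and the algorithm. Its subsections deal with well-definedness, convergence, iteration complexity and lower bounds, in this order. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:con} contains final remarks.

\section{Preliminaries}\label{sec:pre}

Throughout, $C\subset\R^n$ is nonempty, closed and convex, and
$$K:=C_\infty=\{v\in\R^n:~x+tv\in C\ \text{ for all }x\in C,\ t\ge0\}.$$
{\it We assume that $K$ is pointed, that $\inter K\ne\varnothing$, and that $C\subset K$.} The dual cone is $K^*:=\{u:~\ip uv\ge0\text{ for all }v\in K\}$. For points, $x\preceq y$ means $y-x\in K$. For gradients and cost vectors, $g\preceq g'$ means $g'-g\in K^*$. For $x,y\in\inter K$ and $v\in\R^n$, the {\it order norm} and {\it Thompson's metric} are
$$\|v\|_x:=\min\{t\ge0:\,-tx\preceq v\preceq tx\},\qquad d_T(x,y):=\min\{t\ge0:\,e^{-t}x\preceq y\preceq e^tx\}.$$
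We use the same notation in $K^*$, and $\|\cdot\|$ denotes the Euclidean norm. For $g\in\inter K^*$ and $u,v\in\R^n$ we have
\begin{equation}\label{eq:basic}
\|y-x\|_x\le e^{d_T(x,y)}-1,\qquad |\ip uv|\le\|u\|_g\,\|v\|_x\,\ip gx .
\end{equation}
The first inequality is immediate. For the second, take $\|u\|_g=\|v\|_x=1$, expand $\ip{g+u}{x+v}+\ip{g-u}{x-v}\ge0$, and then replace $u$ by $-u$.

Given a differentiable convex function $f:\inter K\to\R$, we consider the problem
\begin{equation}\label{eq:mp}
{\rm Minimize}_{x\in C^\circ}\ f(x),\qquad\text{where }C^\circ:=C\cap\inter K,
\end{equation}
and denote its optimal value by $f^*$. In most of our examples, $C^\circ=C$. The following standard criterion will be used to estimate Lipschitz constants.

\begin{lemma}\label{le:crit}
Let $f$ be twice continuously differentiable on $\inter K$, with $\nabla f(x)\in\inter K^*$ and $\|\nabla^2f(x)v\|_{\nabla f(x)}\le L\|v\|_x$ for all $x\in\inter K$ and $v\in\R^n$. Then $d_T(\nabla f(x),\nabla f(y))\le L\,d_T(x,y)$ for all $x,y\in\inter K$.
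\end{lemma}
\begin{proof}
Let $\lambda:=e^{d_T(x,y)}>1$. The vectors $v:=(\lambda x-y)/(\lambda-\lambda^{-1})$ and $w:=(y-\lambda^{-1}x)/(\lambda-\lambda^{-1})$ belong to $K$. The path $x(t):=\lambda^{-t}v+\lambda^tw$, $t\in[0,1]$, joins $x$ to $y$ in $\inter K$, and $\|x'(t)\|_{x(t)}\le\log\lambda$. Hence, for each $z\in K\setminus\{0\}$, the derivative of $\log\ip{\nabla f(x(t))}z$ is at most $L\log\lambda$ in absolute value. Integration gives the result.
\end{proof}

\section{Frank--Wolfe algorithm}\label{sec:alg}

Let $H(g):=\inf_{x\in C}\ip gx$ for $g\in\inter K^*$. This function is positively homogeneous and nondecreasing. {\it From now on we assume that the following conditions hold with constants $L\ge1$ and $s\ge1$.}
\begin{itemize}
\item[{\bf (L)}] The function $f$ is convex, $\nabla f(\inter K)\subset\inter K^*$, and
$$d_T(\nabla f(x),\nabla f(y))\le L\,d_T(x,y),\qquad\forall~x,y\in\inter K.$$
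\item[{\bf (S)}] For each $g\in\inter K^*$, the function $\ip g\cdot$ has a unique minimizer $p(g)$ on $C$. It belongs to $\inter K$, and
$$g\preceq g'\quad\Longrightarrow\quad \frac{p(g')}{H(g')^s}\preceq\frac{p(g)}{H(g)^s}.$$
\end{itemize}
Note that $H(g)=\ip g{p(g)}>0$ and that $p(tg)=p(g)$ for $t>0$. The set $C$ is accessed only through the {\it linear minimization oracle} $g\mapsto p(g)$.

\begin{remark}
If $H$ is twice continuously differentiable, then $p=\nabla H$. Differentiation shows that the implication in {\bf (S)} is then equivalent to
\begin{equation}\label{eq:allen}
H(g)\,\ip{\nabla^2H(g)u}v\le s\,\ip u{p(g)}\ip v{p(g)},\qquad\forall~g\in\inter K^*,\ u,v\in K^*.
\end{equation}
For $K=\R^n_+$, this says that the Allen--Uzawa elasticities of substitution \cite{Uza} of the cost function $H$ are at most $s$. Both conditions are invariant under invertible linear changes of variables. Examples are given in Section~\ref{sec:ex}.
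\end{remark}

\medskip\hrule
\begin{algorithm}\label{alg}
{\bf Frank--Wolfe method with averaged gradients}
\begin{description}
\item[0.] Choose $g^0\in\inter K^*$ and set $x^0:=p^0:=p(g^0)$. Multiply $g^0$ by a positive scalar so that $\nabla f(x^0)\preceq g^0$. Set $A_0:=1$ and $k:=0$.
\item[1.] Choose a weight $a_k>0$, and set
$$A_{k+1}:=A_k+a_k,\qquad\theta_k:=a_k/A_{k+1},\qquad y^k:=(1-\theta_k)x^k+\theta_kp^k.$$
\item[2.] Set $g^{k+1}:=g^k+a_k\nabla f(y^k)$, and call the oracle to obtain $p^{k+1}:=p(g^{k+1})$.
\item[3.] Set $x^{k+1}:=(1-\theta_k)x^k+\theta_kp^{k+1}$, increase $k$ by one, and return to step {\bf 1}.
\end{description}
\end{algorithm}
\hrule\medskip

Write $H_k:=H(g^k)=\ip{g^k}{p^k}$. We use two rules for the weights:
\begin{align}
a_k&:=r(1+r)^k\Big(\frac{H_0}{H_k}\Big)^{s},& r&:=\frac1{10Ls};\tag{W1}\label{W1}\\
a_k&:=\frac{\theta}{1-\theta}\,A_k,& \theta&:=\frac1{5\sqrt{Ls}}.\tag{W2}\label{W2}
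\end{align}
The first rule is for global convergence. The second, which gives $\theta_k=\theta$, is for use near the solution. We shall need the following local forms of {\bf (L)} and {\bf (S)}.

\begin{lemma}\label{le:loc}
Let $y\in\inter K$ and $g\in\inter K^*$.
\begin{description}
\item[(i)] If $\|y'-y\|_y\le1/(2L)$, then $y'\in\inter K$ and $\|\nabla f(y')-\nabla f(y)\|_{\nabla f(y)}\le2L\|y'-y\|_y$.
\item[(ii)] If $\|g'-g\|_g\le1/(6s)$, then $g'\in\inter K^*$ and $\|p(g')-p(g)\|_{p(g)}\le3s\|g'-g\|_g$.
\end{description}
\end{lemma}
\begin{proof}
For (i), let $t:=\|y'-y\|_y$. Then $(1-t)y\preceq y'\preceq y/(1-t)$. By {\bf (L)}, \eqref{eq:basic} and Bernoulli's inequality, the norm to be estimated is at most $(1-t)^{-L}-1\le Lt/(1-Lt)\le2Lt$.

For (ii), let $t:=\|g'-g\|_g$ and $\rho:=(1+t)/(1-t)$. Applying {\bf (S)} to each of the inequalities $(1-t)g\preceq g'\preceq(1+t)g$, we obtain $p(g')\preceq\rho^sp(g)$ and $p(g)\preceq\rho^sp(g')$. Thus the norm to be estimated is at most $\rho^s-1\le(1-t)^{-2s}-1\le2st/(1-2st)\le3st$.
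\end{proof}

\subsection{Well-definedness}

We first check that the oracle is called only where it has an answer.

\begin{proposition}\label{pr:wd}
For any positive weights, $g^k\in\inter K^*$ and $x^k,y^k,p^k\in C^\circ$ for all $k$. If $C\subset\inter K$, then problem~\eqref{eq:mp} has a solution. Whenever a solution $x^*$ exists, it is unique and $x^*=p(\nabla f(x^*))$.
\end{proposition}
\begin{proof}
The first statement follows by induction from {\bf (L)}, {\bf (S)} and the convexity of $C^\circ$. If $z\in C^\circ$ and $f(z)\le f(x^0)$, then $\ip{\nabla f(x^0)}{z-x^0}\le0$. This inequality defines a compact subset of $C$, because $C\subset K$ and $\nabla f(x^0)\in\inter K^*$. This proves existence when $C\subset\inter K$.

If $x^*$ is a solution and $z\in C$, the segment $[x^*,z)$ lies in $C^\circ$. Hence $\ip{\nabla f(x^*)}{z-x^*}\ge0$, that is, $x^*=p(\nabla f(x^*))$. Any other solution $z$ satisfies $\ip{\nabla f(x^*)}{z-x^*}\le0$, so $z=x^*$ by {\bf (S)}.
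\end{proof}

The answers $p^k$ may be very large. Under \eqref{W1}, however, condition {\bf (S)} makes $a_kp^k$ equal to $(1+r)^k$ times a nonincreasing sequence. As a result, each new point and each new gradient is small in comparison with the sum to which it is added.

\begin{lemma}\label{le:inv}
Under rule \eqref{W1}, for every $k\ge0$,
\begin{equation}\label{eq:inv}
a_k\le rA_k,\qquad a_kp^k\preceq rA_kx^k,\qquad a_k\nabla f(y^k)\preceq\frac1{2s}\,g^k .
\end{equation}
Moreover, $p^{k+1}\preceq2p^k$.
\end{lemma}
\begin{proof}
The third inequality in \eqref{eq:inv} gives $H_{k+1}\le(1+\frac1{2s})H_k$. Since $g^k\preceq g^{k+1}$, condition {\bf (S)} then gives $p^{k+1}\preceq e^{1/2}p^k\preceq2p^k$. Thus the last statement follows from \eqref{eq:inv} with the same index.

We prove \eqref{eq:inv} by induction. It holds for $k=0$, because $a_0=r\le1/(2s)$ and $y^0=p^0=x^0$. Assume that it holds for $k$. From $H_k\le H_{k+1}$ and {\bf (S)} we get
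$$a_{k+1}\le(1+r)a_k,\qquad a_{k+1}p^{k+1}\preceq(1+r)a_kp^k .$$
Therefore $a_{k+1}\le a_k+ra_k\le rA_{k+1}$. Put $X^j:=A_jx^j$, so that $X^{k+1}=X^k+a_kp^{k+1}$. Then
$$a_{k+1}p^{k+1}=\frac{a_{k+1}p^{k+1}}{1+r}+\frac{r\,a_{k+1}p^{k+1}}{1+r}\preceq a_kp^k+ra_kp^{k+1}\preceq rX^{k+1}.$$
This proves the first two inequalities for $k+1$.

Since $A_{j+1}y^j=X^j+a_jp^j$, we now have $X^j\preceq A_{j+1}y^j\preceq(1+r)X^j$ for $j=k,k+1$. We also have $X^k\preceq X^{k+1}\preceq(1+2r)X^k$ and $A_{k+1}\le A_{k+2}\le(1+r)A_{k+1}$. It follows that
$$(1+r)^{-2}y^k\preceq y^{k+1}\preceq(1+r)(1+2r)y^k ,$$
and so $d_T(y^k,y^{k+1})\le3r$. Note that
$$(1+r)e^{3Lr}\le e^{2/(5s)}\le1+\frac{e^{2/5}-1}s\le1+\frac1{2s}.$$
Hence {\bf (L)} and the induction hypothesis give
$$a_{k+1}\nabla f(y^{k+1})\preceq\Big(1+\frac1{2s}\Big)a_k\nabla f(y^k)\preceq\frac{g^k+a_k\nabla f(y^k)}{2s}=\frac{g^{k+1}}{2s},$$
which completes the induction.
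\end{proof}

\subsection{Asymptotic convergence analysis}

Let $\ell_k(z):=f(y^k)+\ip{\nabla f(y^k)}{z-y^k}$. We call iteration $k$ {\it regular} if
\begin{equation}\label{eq:reg}
A_{k+1}\big[f(x^{k+1})-\ell_k(x^{k+1})\big]\le\ip{g^k}{p^{k+1}-p^k}.
\end{equation}
This inequality says that the curvature of $C$ compensates for the linearization error of $f$. The next lemma replaces strong convexity of the set. Its proof applies the unit-step Frank--Wolfe method to an auxiliary concave function. That method always descends on concave functions (see \cite{LT}), and here it also contracts toward $p^k$.

\begin{lemma}\label{le:key}
Suppose that, for some $\alpha,\beta>0$ with $12Ls\alpha\beta\le1$,
$$\theta_kp^k\preceq\alpha y^k,\qquad a_k\nabla f(y^k)\preceq\beta g^k,\qquad \delta:=\|p^{k+1}-p^k\|_{p^k}\le\min\Big\{1,\frac1{2L\alpha}\Big\}.$$
Then iteration $k$ is regular.
\end{lemma}
\begin{proof}
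Let $Z:=\{z\in C:\|z-p^k\|_{p^k}\le\delta\}$ and $y_z:=y^k+\theta_k(z-p^k)$. For $z\in Z$ we have $\|y_z-y^k\|_{y^k}\le\alpha\|z-p^k\|_{p^k}\le1/(2L)$. Thus
$$\varphi(z):=\ip{g^k}{z-p^k}-A_{k+1}\big[f(y_z)-\ell_k(y_z)\big]$$
is concave and differentiable on a convex neighborhood of $Z$. Moreover, $\varphi(p^k)=0$ and $\nabla\varphi(z)=g^k-a_k[\nabla f(y_z)-\nabla f(y^k)]$. By Lemma~\ref{le:loc}(i),
$$\|\nabla\varphi(z)-g^k\|_{g^k}\le2L\alpha\beta\,\|z-p^k\|_{p^k}\le\frac{\|z-p^k\|_{p^k}}{6s}\le\frac1{6s},\qquad z\in Z.$$
By Lemma~\ref{le:loc}(ii), the point $\Phi(z):=p(\nabla\varphi(z))$ is defined, and $\|\Phi(z)-p^k\|_{p^k}\le\frac12\|z-p^k\|_{p^k}$. Hence $\Phi$ maps $Z$ into itself, and $\Phi^j(z)\to p^k$ as $j\to\infty$. On the other hand, concavity and the definition of the oracle give
$$\varphi(\Phi(z))\le\varphi(z)+\ip{\nabla\varphi(z)}{\Phi(z)-z}\le\varphi(z).$$
Therefore $\varphi(z)\ge\lim_j\varphi(\Phi^j(z))=0$ on $Z$. For $z=p^{k+1}$ we have $y_z=x^{k+1}$, and this is \eqref{eq:reg}.
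\end{proof}

By convexity and step {\bf 0},
\begin{equation}\label{eq:start}
f(x^0)-f(z)\le\ip{\nabla f(x^0)}{x^0-z}\le\ip{g^0}{x^0}=H_0,\qquad\forall~z\in\inter K .
\end{equation}

\begin{lemma}\label{le:est}
If iterations $0,\ldots,k-1$ are regular, then
\begin{equation}\label{eq:est}
A_k\big[f(x^k)-f(z)\big]+\ip{g^k}{z-w}\le\ip{g^0}z,\qquad\forall~z\in\inter K,\ w\in C.
\end{equation}
\end{lemma}
\begin{proof}
The affine function $\psi_j(z):=f(x^0)+\ip{g^0}{z-x^0}+\sum_{i<j}a_i\ell_i(z)$ has gradient $g^j$, so $p^j$ minimizes it on $C$. We claim that $\psi_j(p^j)\ge A_jf(x^j)$ for $j\le k$. This is clear for $j=0$. If it holds for some $j<k$, then $f\ge\ell_j$ and \eqref{eq:reg} give
\begin{align*}
\psi_{j+1}(p^{j+1})&=\psi_j(p^j)+a_j\ell_j(p^{j+1})+\ip{g^j}{p^{j+1}-p^j}\\
&\ge A_{j+1}\ell_j(x^{j+1})+\ip{g^j}{p^{j+1}-p^j}\ge A_{j+1}f(x^{j+1}).
\end{align*}
The claim follows. Hence $\psi_k(z)=\psi_k(w)+\ip{g^k}{z-w}\ge A_kf(x^k)+\ip{g^k}{z-w}$. Finally, $\ell_i\le f$ and \eqref{eq:start} give $\psi_k(z)\le A_kf(z)+\ip{g^0}z$.
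\end{proof}

We can now prove the main result. It does not require a solution to exist.

\begin{theorem}\label{th:main}
Assume {\bf (L)} and {\bf (S)}, and run Algorithm~\ref{alg} with rule \eqref{W1}. Then every iteration is regular, $A_k\ge e^{k/(22Ls^2)}/(6L)$, and
$$f(x^k)-f(z)\le6L\,\ip{g^0}z\,\exp\Big(-\frac k{22Ls^2}\Big),\qquad\forall~z\in C^\circ,\ k=0,1,\ldots.$$
\end{theorem}
\begin{proof}
By Lemma~\ref{le:inv} and $A_kx^k\preceq A_{k+1}y^k$, the order inequalities in Lemma~\ref{le:key} hold with $\alpha=r$ and $\beta=1/(2s)$. We have $12Ls\alpha\beta=3/(5s)\le1$. Also, $0\preceq p^{k+1}\preceq2p^k$ gives $\delta\le1\le1/(2L\alpha)$. Thus every iteration is regular.

To estimate $A_k$, we first bound $H_k$. Let $\bar z:=(1+1/L)x^0$. By {\bf (L)}, $\nabla f(\bar z)\preceq e\,g^0$, and so $f(\bar z)-f(x^0)\le eH_0/L$. Using \eqref{eq:est} with $z=\bar z$ and $w=x^0$, and then \eqref{eq:start} with $z=x^k$, we obtain
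$$\frac{H_k}L\le\frac{\ip{g^k}{x^0}}L\le A_k\big[f(\bar z)-f(x^k)\big]+2H_0\le A_kH_0\Big(\frac eL+3\Big).$$
Thus $H_k\le6LA_kH_0$, and \eqref{W1} yields
$$A_{k+1}^{s+1}-A_k^{s+1}\ge A_k^sa_k\ge r(1+r)^k(6L)^{-s}.$$
Summing and using $A_0=1$, we get $A_k^{s+1}\ge(1+r)^k(6L)^{-s}$. Since $\log(1+r)\ge1/(11Ls)$ and $s+1\le2s$, the bound on $A_k$ follows. The last assertion is then \eqref{eq:est} with $w=z$.
\end{proof}

We turn to the iterates. {\it For the rest of this subsection and the next, assume that \eqref{eq:mp} has a solution $x^*$.} Put $g^*:=\nabla f(x^*)$ and $H_*:=\ip{g^*}{x^*}$. Let $\chi,\nu\ge1$ be numbers such that
\begin{equation}\label{eq:par}
\ip{g^0}{x^*}\le\chi H_*,\qquad \|u\|_{g^*}\le\nu\,\frac{\ip u{x^*}}{H_*},\quad\forall~u\in K^*.
\end{equation}
A finite $\nu$ exists because $x^*\in\inter K$. For $u\in K^*$ and $v\in K$ we have $\ip uv\le\|u\|_{g^*}\ip{g^*}v\le\nu\ip u{x^*}\ip{g^*}v/H_*$. Hence
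\begin{equation}\label{eq:par2}
\|v\|_{x^*}\le\nu\,\frac{\ip{g^*}v}{H_*},\qquad\forall~v\in K.
\end{equation}

\begin{proposition}\label{pr:dist}
Suppose that iterations $0,\ldots,k-1$ are regular and that $t:=\sqrt{\chi/A_k}\le1/(6Ls)$. Then
$$f(x^k)-f^*\le t^2H_*,\qquad\|x^k-x^*\|_{x^*}\le4s\nu t,\qquad\|g^k/A_k-g^*\|_{g^*}\le4L\nu t.$$
In particular, under \eqref{W1} the whole sequence $(x^k)$ converges R-linearly to $x^*$.
\end{proposition}
\begin{proof}
The first inequality follows from \eqref{eq:est} with $z=w=x^*$.

For the second, let $\|u\|_{g^*}\le1$ and $p':=p(g^*+tu)$. Then
$$\ip{g^*+tu}{x^k}\ge\ip{g^*+tu}{p'}\ge H_*+t\ip u{p'}.$$
Convexity gives $\ip{g^*}{x^k-x^*}\le t^2H_*$. Since $x^*=p(g^*)$, Lemma~\ref{le:loc}(ii) gives $\|p'-x^*\|_{x^*}\le3st$. By \eqref{eq:basic},
$$t\ip u{x^*-x^k}\le\ip{g^*}{x^k-x^*}+t\ip u{x^*-p'}\le(1+3s)t^2H_* .$$
Hence $|\ip u{x^k-x^*}|\le4stH_*\|u\|_{g^*}$ for all $u\in\R^n$. For $u\in K^*$, this is at most $4s\nu t\ip u{x^*}$ by \eqref{eq:par}, which proves the second inequality.

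For the third, let $\|v\|_{x^*}\le1$, and apply \eqref{eq:est} with $z=x^*+tv$ and $w=x^*$. Since $f(x^k)\ge f^*$ and $z\preceq2x^*$, we obtain
$$t\ip{g^k/A_k}v\le f(z)-f^*+2t^2H_*\le t\ip{\nabla f(z)}v+2t^2H_*\le t\ip{g^*}v+(2L+2)t^2H_* .$$
The last step uses Lemma~\ref{le:loc}(i) and \eqref{eq:basic}. Hence $|\ip{g^k/A_k-g^*}v|\le4LtH_*\|v\|_{x^*}$ for all $v\in\R^n$. For $v\in K$, this is at most $4L\nu t\ip{g^*}v$ by \eqref{eq:par2}, which proves the third inequality. The final statement follows from Theorem~\ref{th:main}.
\end{proof}

\subsection{Iteration-complexity analysis}

We say that $x\in C^\circ$ has {\it relative accuracy} $\varepsilon$ if $f(x)-f^*\le\varepsilon H_*$. If $f$ is positively homogeneous of degree $d$, then $H_*=df^*$, which explains the name. Theorem~\ref{th:main} gives relative accuracy $\varepsilon$ once $k\ge22Ls^2\log(6L\chi/\varepsilon)$. Switching to the second rule improves the dependence on $\varepsilon$.

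\begin{theorem}\label{th:acc}
Assume {\bf (L)} and {\bf (S)}, let $x^*$ solve \eqref{eq:mp}, and let $\chi,\nu$ satisfy \eqref{eq:par}. Let $k_0$ be an integer with
$$k_0\ge22Ls^2\log\big(6L\chi\,(720\nu L^3s^3)^2\big).$$
Run Algorithm~\ref{alg} with \eqref{W1} for $k<k_0$ and with \eqref{W2} for $k\ge k_0$. Then, for all $k\ge k_0$,
$$\max\Big\{\frac{f(x^k)-f^*}{H_*},\ \|x^k-x^*\|_{x^*}^2\Big\}\le\Big(1-\frac1{5\sqrt{Ls}}\Big)^{k-k_0}.$$
With the least such $k_0$, relative accuracy $\varepsilon\in(0,1)$ is reached within
$$O\big(Ls^2\log(2\chi\nu Ls)+\sqrt{Ls}\,\log(1/\varepsilon)\big)$$
iterations, where the implied constant is absolute.
\end{theorem}
\begin{proof}
Let $t_k:=\sqrt{\chi/A_k}$. By Theorem~\ref{th:main}, the iterations before $k_0$ are regular and $t_{k_0}\le1/(720\nu L^3s^3)$. By \eqref{W2}, $t_k^2=t_{k_0}^2(1-\theta)^{k-k_0}$ for $k\ge k_0$. In view of Proposition~\ref{pr:dist}, it suffices to show that all later iterations are regular.

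Let $k\ge k_0$, and assume that the iterations before $k$ are regular. Put $\eta:=1/(180L^2s^2)$. Proposition~\ref{pr:dist} gives $\|x^k-x^*\|_{x^*}\le\eta$ and $\|g^k/A_k-g^*\|_{g^*}\le\eta$. Note that $g^{k+1}/A_{k+1}$ is a convex combination of $g^k/A_k$ and $\nabla f(y^k)$. Three applications of Lemma~\ref{le:loc} therefore give, in turn,
\begin{gather*}
\|p^k-x^*\|_{x^*}\le3s\eta,\qquad\|y^k-x^*\|_{x^*}\le3s\eta,\qquad\|\nabla f(y^k)-g^*\|_{g^*}\le6Ls\eta,\\
\|g^{k+1}/A_{k+1}-g^*\|_{g^*}\le6Ls\eta,\qquad\|p^{k+1}-x^*\|_{x^*}\le18Ls^2\eta .
\end{gather*}
All these bounds are at most $1/(10L)$. Consequently,
$$p^k\preceq\frac{11}9\,y^k,\qquad\nabla f(y^k)\preceq\frac{11}9\,\frac{g^k}{A_k},\qquad\|p^{k+1}-p^k\|_{p^k}\le\frac2{9L}.$$
Since $a_k/A_k\le5\theta/4$, we may take $\alpha=11\theta/9<1$ and $\beta=55\theta/36$ in Lemma~\ref{le:key}. Then $12Ls\alpha\beta=121/135<1$, so iteration $k$ is regular.
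\end{proof}

\begin{remark}
The parameters $\chi$ and $\nu$ need not be known if values of $f$ are available. Run \eqref{W1} without interruption. At each index $k=2^j$, run a separate copy for $2^j$ further steps with \eqref{W2}, and keep the best point found. All copies are well defined by Proposition~\ref{pr:wd}, and the complexity bound changes by a constant factor.
\end{remark}

\subsection{Lower complexity bounds}

We now show that both terms in Theorem~\ref{th:acc} are needed. Let ${\cal P}(L)$ be the class of triples $(C,f,g^0)$, in any dimension, with the following properties: {\bf (L)} holds, {\bf (S)} holds with $s=1$, $\nabla f(p(g^0))\preceq g^0$, and a solution exists for which \eqref{eq:par} holds with $\chi=\nu=L$.

A {\it deterministic method with budget $T$} is given $C$, $L$ and $g^0$. It evaluates $f$ and $\nabla f$ at $T$ adaptively chosen points of $\inter K$, and returns a point $\hat x\in C^\circ$. All operations involving $C$, including projections, are free.

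\begin{theorem}\label{th:low}
Let $T\ge1$. The following statements hold for every deterministic method with budget $T$.
\begin{description}
\item[(i)] If $L\ge24(T+1)\lceil\log_2(52(T+1))\rceil$, then $f(\hat x)-f^*>H_*/10$ on some instance in ${\cal P}(L)$.
\item[(ii)] If $L\ge2$, then $f(\hat x)-f^*>H_*L^{-2}e^{-11(T+1)/\sqrt L}$ on some instance in ${\cal P}(L)$.
\end{description}
Consequently, there are absolute constants $c_1,c_2,L_0>0$ such that, for $L\ge L_0$ and $0<\varepsilon\le1/10$, the least budget $T(L,\varepsilon)$ that guarantees relative accuracy $\varepsilon$ on ${\cal P}(L)$ satisfies
$$c_1\Big(\frac L{\log L}+\sqrt L\log\frac1\varepsilon\Big)\le T(L,\varepsilon)\le c_2\Big(L\log L+\sqrt L\log\frac1\varepsilon\Big).$$
\end{theorem}
\begin{proof}
Put $m:=T+1$, and regard $\hat x$ as the $m$-th point chosen by the method. The objectives below are positively homogeneous of degree one, so $H_*=f^*$. By Lemma~\ref{le:hyp} and Example~\ref{ex:sets}, both sets used below lie in $\inter K$ and satisfy {\bf (S)} with $s=1$. They satisfy \eqref{eq:par} with $\nu=n$ and $\nu=2$, respectively.

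\smallskip
{\it Proof of} (i). Let $n:=13m$, $C:=\{x\in\R^n_+:x_1\cdots x_n\ge1\}$, $\gamma:=1/(2m)$ and $q:=\lceil\log_2(4n)\rceil$. Put $b(t):=\max\{0,(t-1+\gamma)/\gamma\}$. For $z\in\R^m_{++}$, let $N(z)$ be the unique positive solution of
$$\sum_{j=1}^mb\big(z_j/N(z)\big)^q=1.$$
The function $N$ is the gauge of a convex set, so it is convex and positively homogeneous. It is twice continuously differentiable by the implicit function theorem. Each term of the sum is at most one and some term is positive, so
\begin{equation}\label{eq:N}
\max_jz_j\le N(z)\le\max_jz_j/(1-\gamma).
\end{equation}
Write $t_j:=z_j/N(z)$ and $b_j:=b(t_j)$, so that $0\le b_j\le t_j\le1$. Then
$$\partial_jN=w_j:=b_j^{q-1}/S\in[0,1],\qquad\text{where }S:=\sum_ib_i^{q-1}t_i\ge\sum_ib_i^q=1.$$

Let a dot denote differentiation in a direction with $|\dot z_j|\le z_j$ for all $j$. Then $|\dot N|\le N$ and $|\dot t_j|\le2t_j$. Considering the cases $b_j\ge1/2$ and $b_j<1/2$, we see that $b_j^{q-2}\le2b_j^{q-1}+1/n$. With $\kappa:=2q/\gamma=4qm$, the derivative of $b_j^{q-1}$ is therefore at most $\kappa(2b_j^{q-1}+1/n)$ in absolute value. It follows that
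\begin{equation}\label{eq:wdot}
|\dot S|\le\kappa(2S+1)+2S\le4\kappa S,\qquad|\dot w_j|\le6\kappa\,(w_j+1/n).
\end{equation}
For distinct indices $i_1,\ldots,i_m$ and $\sigma_j:=(1-\gamma)^{j-1}\in[1/2,1]$, define
$$f(x):=\frac1n\sum_{i=1}^nx_i+N(\sigma_1x_{i_1},\ldots,\sigma_mx_{i_m}).$$
Its partial derivatives are $1/n$ or $1/n+\sigma_jw_j$. By \eqref{eq:wdot} and Lemma~\ref{le:crit}, it satisfies {\bf (L)}, since $6\kappa=24qm\le L$. The vector $g^0:=(2,\ldots,2)$ dominates every gradient, and $\ip{g^0}{x^*}\le2nf^*$. As $2n\le L$, the instance belongs to ${\cal P}(L)$.

When the method chooses its $j$-th point $x$, let $i_j$ be the index of a largest coordinate of $x$ outside $\{i_1,\ldots,i_{j-1}\}$. For $l>j$, we then have $\sigma_lx_{i_l}\le(1-\gamma)\sigma_jx_{i_j}$, however $i_l$ is chosen later. By \eqref{eq:N}, $b_l=0$ at this point. Hence $f(x)$ and $\nabla f(x)$ are determined by $i_1,\ldots,i_j$, and all answers agree with the final function.

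A largest coordinate of $\hat x$ has its index among $i_1,\ldots,i_m$. The arithmetic mean of the coordinates of $\hat x\in C$ is at least one. Thus \eqref{eq:N} gives $f(\hat x)\ge3/2$. On the other hand, the point with coordinates $1/8$ at $i_1,\ldots,i_m$ and $8^{1/12}$ elsewhere is feasible. Since $\gamma\le1/4$, we get $f^*\le8^{1/12}+1/6<1.36$. Therefore $f(\hat x)>1.1f^*$.

\smallskip
{\it Proof of} (ii). Write $x=(\tau,u)\in\R\times\R^{2m}$, and let $C:=\{x:\tau\ge\sqrt{1+\|u\|^2}\}$. Then $K=K^*$ is the Lorentz cone. Let $\delta:=2/L\le1$. For orthonormal vectors $v_1,\ldots,v_m\in\R^{2m}$, put $\xi_0:=\delta\tau$ and $\xi_j:=\ip{v_j}u$, and define
$$f(x):=\tau+\tfrac18\|Bx\|,\qquad Bx:=(\xi_0,\ \xi_1-\xi_0,\ \ldots,\ \xi_m-\xi_{m-1}).$$
We have $\|B\|\le2$ and $\|Bx\|\ge\delta\tau$. Hence $\|\nabla f(x)-(1,0)\|\le1/4$ and $\|\nabla^2f(x)\|\le1/(2\delta\tau)$. In particular, $K^*$ contains the ball of radius $1/\sqrt2-1/4>0.45$ about $\nabla f(x)$. If $\|v\|_x\le1$, then $x\pm v\in K$, and so $\|v\|\le(\|x+v\|+\|x-v\|)/2\le\sqrt2\,\tau$. It follows that
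$$\|\nabla^2f(x)v\|_{\nabla f(x)}\le\frac{\sqrt2}{0.9\,\delta}\le L,$$
and {\bf (L)} holds by Lemma~\ref{le:crit}. The vector $g^0:=(2,0)$ dominates every gradient, and $\ip{g^0}{x^*}\le2f^*$. Thus the instance belongs to ${\cal P}(L)$.

When the method chooses its $j$-th point, take $v_j$ orthogonal to $v_1,\ldots,v_{j-1}$ and to the $u$-components of the first $j$ points. At the $j$-th point we then have $\xi_l=0$ for all $l\ge j$, so the answer is determined by $v_1,\ldots,v_j$. In particular, $\hat x=(\hat\tau,\hat u)$ satisfies $\ip{v_m}{\hat u}=0$.

From now on, the $\xi_j$ are evaluated at $x^*=(\tau^*,u^*)$. This point satisfies $(\tau^*)^2-\|u^*\|^2=1$, and the optimality condition reads $g^*=f^*\cdot(\tau^*,-u^*)$. Taking components along $v_j$, and setting $\xi_{m+1}:=\xi_m$, we obtain
$$\xi_{j-1}+\xi_{j+1}=(2+\mu)\xi_j,\quad j=1,\ldots,m,\qquad\text{where }\mu:=8f^*\|Bx^*\|>0 .$$
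Since $\tau^*\ge1$ and $f^*\le f(1,0)=1+\sqrt2\,\delta/8$, we have $\|Bx^*\|\le\sqrt2\,\delta$ and $\mu\le14\delta$. Define $\omega>0$ by $2\cosh\omega=2+\mu$, so that $\omega\le\sqrt{14\delta}$. The recurrence shows that $\xi_j$ is proportional to $\cosh(\omega(m+\frac12-j))$. Hence
$$\xi_m\ge\xi_0e^{-\omega m}\ge\zeta:=\delta e^{-m\sqrt{14\delta}}.$$
The reverse Cauchy--Schwarz inequality on the Lorentz cone gives
$$\tau^*\hat\tau-\ip{u^*}{\hat u}=\tau^*\hat\tau-\ip{u^*-\xi_mv_m}{\hat u}\ge\sqrt{1+\xi_m^2}\ge1+\zeta^2/3,$$
where we used $\zeta\le1$. Therefore $f(\hat x)-f^*\ge\ip{g^*}{\hat x-x^*}\ge f^*\zeta^2/3$. Since $\delta=2/L$ and $2\sqrt{28}<11$, this proves (ii).

\smallskip
For the last assertion, let $T=T(L,\varepsilon)$ with $L$ large. By (i), $T=\Omega(L/\log L)$. By (ii), $\sqrt L\log(1/\varepsilon)\le11(T+1)+2\sqrt L\log L=O(T)$. The upper bound is Theorem~\ref{th:acc}.
\end{proof}

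\section{Examples}\label{sec:ex}

We begin with a general family of sets for which $s=1$. A homogeneous polynomial $h$ of degree $\nu$ is {\it hyperbolic} in a direction $v$ if $h(v)>0$ and all roots of $t\mapsto h(g-tv)$ are real for every $g$. Its closed {\it hyperbolicity cone} $\Lambda$ consists of the vectors $g$ for which these roots are nonnegative. We use the following results of G{\aa}rding \cite{Gar}; see also \cite{HL}. The cone $\Lambda$ is convex, and $h^{1/\nu}$ is concave on it. The polynomial is hyperbolic in every direction $v\in\inter\Lambda$, with the same cone. The ordered roots are positive for $g\in\inter\Lambda$, and they do not decrease when an element of $\Lambda$ is added to $g$.

\begin{lemma}\label{le:hyp}
Let $h$ be hyperbolic of degree $\nu$, with pointed hyperbolicity cone $\Lambda$, and let
$$C:=\{x:~\ip gx\ge h(g)^{1/\nu}\ \text{ for all }g\in\Lambda\}.$$
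Then $K=\Lambda^*$, $C\subset\inter K$, and {\bf (S)} holds with $s=1$. Moreover, the second inequality in \eqref{eq:par} holds with this $\nu$, for every objective satisfying {\bf (L)}.
\end{lemma}
\begin{proof}
Let $g\in\inter\Lambda$. By concavity and homogeneity, $x:=\nabla(h^{1/\nu})(g)$ belongs to $C$ and satisfies $\ip gx=h(g)^{1/\nu}$. Every point of $C$ with this property is a supergradient of $h^{1/\nu}$ at $g$, and hence equals $x$. The definition of $C$ gives $C\subset\Lambda^*=C_\infty$. Thus $H=h^{1/\nu}$ and $p/H=\nabla h/(\nu h)$.

Fix $v\in\inter\Lambda$, and let $\lambda_1(g)\ge\cdots\ge\lambda_\nu(g)>0$ be the roots of $t\mapsto h(g-tv)$. From $h(g+tv)=h(v)\prod_i(t+\lambda_i(g))$ we obtain
$$\nu\,\frac{\ip v{p(g)}}{H(g)}=\sum_{i=1}^\nu\frac1{\lambda_i(g)}\ge\frac1{\lambda_\nu(g)}=\|v\|_g .$$
The sum is nonincreasing in $g$, which proves the implication in {\bf (S)} with $s=1$. By continuity, $\|v\|_g\le\nu\ip v{p(g)}/H(g)$ for all $v\in\Lambda$. This gives $p(g)\in\inter K$ and, for $g=g^*$, the second inequality in \eqref{eq:par}.

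Finally, suppose that $\ip vx=0$ for some $x\in C$ and $v\in\Lambda\setminus\{0\}$. Then $0\le h(g+tv)\le\ip gx^\nu$ for all $t\ge0$, so this polynomial in $t$ is constant. This contradicts $\ip v{\nabla h(g)}>0$. Hence $C\subset\inter K$.
\end{proof}

\begin{example}\label{ex:sets}
The polynomials $n^ng_1\cdots g_n$, $n^n\det G$ (on symmetric $n\times n$ matrices) and $g_0^2-\|\bar g\|^2$ give, respectively,
$$\{x\in\R^n_+:x_1\cdots x_n\ge1\},\qquad\{X\succeq0:\det X\ge1\},\qquad\{(\tau,u):\tau\ge\sqrt{1+\|u\|^2}\},$$
with $\nu=n$, $n$ and $2$. This follows from the inequality of arithmetic and geometric means and from the reverse Cauchy--Schwarz inequality. Other choices are the elementary symmetric polynomials of degree at least two. In every case, an oracle call costs one evaluation of $h$ and $\nabla h$.
\end{example}

\begin{example}
Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for a closed, convex, pointed and solid cone $K$, and let $C:=\{x\in\inter K:F(x)\le0\}$. Every such cone has a barrier of this kind \cite{NN}. Since $F$ is nonincreasing along $K$, we have $C_\infty=K$. By \cite[Sections 2.3--2.4]{NN}, the conjugate $F_*(g):=\sup_x\{-\ip gx-F(x)\}$ is a barrier of the same kind for $K^*$, and
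$$\|u\|_g\le\ip{\nabla^2F_*(g)u}u^{1/2}\le-\ip{\nabla F_*(g)}u,\qquad\forall~u\in K^*.$$
Maximizing first along rays shows that $F_*=-\nu\log H+\text{const}$. Thus $H$ is smooth, $p=\nabla H$ and $-\nabla F_*=\nu p/H$. The Cauchy--Schwarz inequality for $\nabla^2F_*(g)$ now gives
$$\ip{\nabla^2(\log H)(g)\,u}v\le\nu\,\frac{\ip u{p(g)}\ip v{p(g)}}{H(g)^2},\qquad\forall~u,v\in K^*.$$
This is \eqref{eq:allen} with $s=\nu+1$. Hence $C$ satisfies {\bf (S)}, and the second inequality in \eqref{eq:par} holds with the barrier parameter $\nu$.
\end{example}

\begin{example}
Let $0<\rho<1$, $s:=1/(1-\rho)$ and $C:=\{x\in\R^n_+:\sum_ix_i^\rho\ge1\}$. The optimality conditions give $H(g)=(\sum_ig_i^{1-s})^{1/(1-s)}$ and $p_i(g)=(H(g)/g_i)^s$. Hence {\bf (S)} holds with this $s$ in every dimension.
\end{example}

We next give objectives satisfying {\bf (L)}. For a fixed $L$, this class is closed under sums and under multiplication by positive scalars.

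\begin{example}
Let $f(x)=\ip ax+\frac12\ip{Qx}x$, with $Q$ symmetric and positive semidefinite, and suppose that $\nabla f(\inter K)\subset\inter K^*$. Letting $t\to0$ in $\nabla f(tx)$ and $t\to\infty$ in $\nabla f(tx)/t$, we find $a\in K^*$ and $QK\subset K^*$. Hence $y\preceq\lambda x$ with $\lambda\ge1$ implies $\nabla f(y)\preceq\lambda\nabla f(x)$, and {\bf (L)} holds with $L=1$. On the sets of Lemma~\ref{le:hyp}, Theorem~\ref{th:main} gives
$$f(x^k)-f^*\le6\,\ip{g^0}{x^*}\,e^{-k/22},$$
whatever the dimension and the spectrum of $Q$.
\end{example}

\begin{example}
Comparing gradients term by term verifies {\bf (L)} with $L=\max\{1,d-1\}$ in two further cases. The first is a convex polynomial of degree $d$ on $\R^n_{++}$ that has nonnegative coefficients and involves every variable. The second is $f(x)=\sum_i\ip{u_i}x^d$ with real $d\ge1$, $u_i\in K^*$ and $\sum_iu_i\in\inter K^*$, which includes the objective defining Lewis weights. Likewise, the function $\ip ax+\sqrt{1+\beta\|x\|^2}$ of \cite{FS}, with $a\in\R^n_{++}$ and $\beta>0$, satisfies {\bf (L)} on $\R^n_{++}$ with $L=2$.
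\end{example}

In the last example, even the logarithmic terms are independent of the data.

\begin{example}
Let $C=\{x\in\R^n_+:x_1\cdots x_n\ge1\}$, and let $f$ be a seminorm on $\R^n$ that satisfies {\bf (L)} on $\R^n_{++}$. Take $g^0_i:=f(\mathbf e_i)$, where $\mathbf e_i$ is the $i$-th unit vector. Convexity and homogeneity give $\nabla f(x)\preceq g^0$. Since $f$ is nondecreasing on $\R^n_+$, we also have $g_i^0x_i^*\le f^*$. Thus we may take $\chi=\nu=n$, and Theorem~\ref{th:acc} gives $f(x^k)\le(1+\varepsilon)f^*$ after
$$O\big(L\log(2nL)+\sqrt L\log(1/\varepsilon)\big)$$
iterations. For instance, let $f(x)=\sqrt{\ip{Qx}x}$, where $Q$ is positive semidefinite with nonnegative entries and positive diagonal. Then {\bf (L)} holds with $L=2$, and $O(\log(2n/\varepsilon))$ iterations suffice for every such $Q$.
\end{example}

\section{Conclusions}\label{sec:con}

Under {\bf (L)} and {\bf (S)}, the order induced by the asymptotic cone replaces both compactness and strong convexity in the analysis of a Frank--Wolfe algorithm. The convergence is global and linear, with a ratio determined by $L$ and $s$ alone. On the class ${\cal P}(L)$, one linear minimization per gradient attains the optimal deterministic complexity, up to logarithmic factors in the term that does not depend on the accuracy. We have not determined the optimal dependence on $s$. We also do not know whether the one-sided condition {\bf (S)} can be replaced by Lipschitz continuity of the oracle in Thompson's metric.

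\begin{thebibliography}{99}\small
\bibitem{ALLW} J. Abernethy, K. A. Lai, K. Y. Levy, J.-K. Wang. Faster rates for convex-concave games. {\it COLT}, 2018.
\bibitem{AMS} J. M. Aguirre, R. D. C. Monteiro, A. Sujanani. A low-rank augmented Lagrangian Frank--Wolfe-based method for SDPs with unbounded feasible regions. arXiv:2611.10812, 2026.
\bibitem{CZTY} W. Chen, Y. Zhao, L. Tang, X. Yang. On the convergence of conditional gradient method for unbounded multiobjective optimization problems. arXiv:2403.02671, 2024.
\bibitem{CP} M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. {\it STOC}, 2015.
\bibitem{DR} V. F. Demyanov, A. M. Rubinov. {\it Approximate Methods in Optimization Problems}. Elsevier, 1970.
\bibitem{DLU} R. D\'iaz Mill\'an, T. T. Lu, J. Ugon. Conditional gradient methods on unbounded feasible regions. arXiv:2607.25594, 2026.
\bibitem{Dunn} J. C. Dunn. Rates of convergence for conditional gradient algorithms near singular and nonsingular extremals. {\it SIAM J. Control Optim.} 17:187--211, 1979.
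\bibitem{FLPS} M. Fazel, Y. T. Lee, S. Padmanabhan, A. Sidford. Computing Lewis weights to high precision. {\it SODA}, 2022.
\bibitem{FS} O. P. Ferreira, W. S. Sosa. On the Frank--Wolfe algorithm for non-compact constrained optimization problems. arXiv:2101.08830, 2021.
\bibitem{FW} M. Frank, P. Wolfe. An algorithm for quadratic programming. {\it Naval Res. Logist. Quart.} 3:95--110, 1956.
\bibitem{Gar} L. G{\aa}rding. An inequality for hyperbolic polynomials. {\it J. Math. Mech.} 8:957--965, 1959.
\bibitem{GSZ} S. Gribling, A. Sidford, C. Zhang. Computing Lewis weights to high precision using local relative smoothness. arXiv:2606.29186, 2026.
\bibitem{GN} C. Guzm\'an, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. {\it J. Complexity} 31:1--14, 2015.
\bibitem{HL} F. R. Harvey, H. B. Lawson. G{\aa}rding's theory of hyperbolic polynomials. {\it Comm. Pure Appl. Math.} 66:1102--1128, 2013.
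\bibitem{Jaggi} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. {\it ICML}, 2013.
\bibitem{KLLS} T. Kerdreux, L. Liu, S. Lacoste-Julien, D. Scieur. Affine invariant analysis of Frank--Wolfe on strongly convex sets. {\it ICML}, 2021.
\bibitem{KMS} T. Kesselheim, M. Molinaro, S. Singla. Supermodular approximation of norms and applications. {\it STOC}, 2024.
\bibitem{Lan} G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
\bibitem{LN} B. Lemmens, R. Nussbaum. {\it Nonlinear Perron--Frobenius Theory}. Cambridge University Press, 2012.
\bibitem{LP} E. S. Levitin, B. T. Polyak. Constrained minimization methods. {\it USSR Comput. Math. Math. Phys.} 6(5):1--50, 1966.
\bibitem{LT} R. Luss, M. Teboulle. Conditional gradient algorithms for rank-one matrix approximations with a sparsity constraint. {\it SIAM Rev.} 55:65--98, 2013.
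\bibitem{Nes} Yu. Nesterov. {\it Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{NN} Yu. Nesterov, A. Nemirovskii. {\it Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{Pad} S. Padmanabhan. Computing Lewis weights to high precision by fixed-point iteration. arXiv:2609.04338, 2026.
\bibitem{Pok} S. Pokutta. Frank--Wolfe beyond $1/t$ convergence. arXiv:2604.28006, 2026.
\bibitem{Tho} A. C. Thompson. On certain contraction mappings in a partially ordered vector space. {\it Proc. Amer. Math. Soc.} 14:438--443, 1963.
\bibitem{Uza} H. Uzawa. Production functions with constant elasticities of substitution. {\it Rev. Econ. Stud.} 29:291--299, 1962.
\bibitem{WLM} H. Wang, H. Lu, R. Mazumder. Frank--Wolfe methods with an unbounded feasible region and applications to structured learning. {\it SIAM J. Optim.} 32:2938--2968, 2022.
\end{thebibliography}
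\end{document}
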